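# Consistency of Random Survival Forests with Mixed Features and Arbitrary Hazards

Claude

*Autonomous unpublished manuscript*

We prove that log-rank random survival forests, with node size tuned out of bag, are consistent uniformly in time for any mixture of continuous variables and factors having a joint density. Survival and censoring may depend on the features in an arbitrary measurable way. The trees are grown on bootstrap samples, and each split maximizes the log-rank statistic over a fixed number of random split points on randomly selected variables. No smoothness, signal condition, sample splitting, balance constraint or forced random split is used. For a fixed node size $d_0$, the limiting error is at most of order $(\log d_0/d_0)^{1/2}$, with a constant that does not depend on the distribution. When all variables are factors, we give a finite-sample bound valid for every splitting rule and for infinitely many labels.

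## 1 Introduction

Random forests (Breiman, 2001) average trees grown greedily on bootstrap samples. Random survival forests (RSF; Ishwaran et al., 2008) carry the method over to right-censored data. Candidate splits are compared by the log-rank statistic, and each terminal node reports a Kaplan–Meier curve. Two things make the method hard to analyze. The same responses decide where a tree splits and what it predicts, and nothing obliges a tree to split on a variable that matters.

In regression, the main consistency results for greedy forests assume that the splitting criterion can see the signal. Scornet, Biau and Vert (2015) and Klusowski and Tian (2024) work with additive models. Chi et al. (2022) and Blum et al. (2023) assume a sufficient decrease in impurity.

For RSF, Ishwaran and Kogalur (2010) proved uniform consistency under bootstrapping and general splitting rules. They assumed a finite feature space and a censoring indicator independent of the features. On a finite space a tree eventually isolates every point, so the order of the splits is immaterial. The recent multi-state theory of Bladt and Lemvig (2026b) allows censoring to depend on the features, but keeps the finite space.

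Results for continuous features have changed the algorithm or assumed that its nodes become small. Cui et al. (2022) obtain rates for smooth hazards and densities bounded above and below, using either random balanced splits or a modified screening rule with a condition on signal strength. Cho et al. (2023) impose random-split conditions on the trees. Ramos, Osses and Sinha (2026) assume that the nodes localize. For honest trees, which split and estimate on separate data, see Bladt and Lemvig (2026a).

In this paper we remove the finiteness assumption for the log-rank forest with random split points (the `nsplit` option, used in the empirical section of Ishwaran and Kogalur's preprint). We prove that the terminal nodes shrink in every variable, whatever the survival function (Theorem 1). This gives a distribution-free bound on the limiting error of a tree (Theorem 2) and consistency of the forest (Theorem 3). Theorem 4 extends the result for factors and general rules to infinite and growing feature spaces.

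The proof does not ask the log-rank statistic to detect anything. In a node of large but bounded size, a variable that has already been cut finely is pure noise, and a positive fraction of its cuts have a statistic close to zero. A variable that has not been resolved has cuts whose statistic is not close to zero, whether or not it carries signal. An unresolved variable therefore wins with probability bounded below at each of arbitrarily many levels. The main difficulty is that earlier splits have already used the responses in the node. We deal with this by a weighted union bound over trees that costs only a constant factor per split.

Several tools are borrowed. Uniform bounds over data-dependent partitions go back to Lugosi and Nobel (1996), and were developed for forests by Wager and Walther (2015) and Cui et al. (2022). Ours uses sample compression (Littlestone and Warmuth, 1986) to avoid a factor $\log n$. The log-rank statistic is treated by the projection method of Hájek (1968). Our weighted Kaplan–Meier inequality is in the spirit of Bitouzé, Laurent and Massart (1999).

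## 2 Random survival forests algorithm

A case consists of a $d$-dimensional feature $X$ and a response $Z=(T,\delta)$, where $T$ is the observed time and $\delta=1$ marks an event. The parameters are the number of trees $B$, the number of candidate variables $p$, the number of split points $r$ (`nsplit`), and the node size $d_0$.

1. Grow each tree on its own bootstrap sample. Case $i$ has multiplicity $w_i$, and is *in-bag* if $w_i>0$.
2. A split on a continuous variable $j$, called a *cut*, sends $\{x^j\le X_i^j\}$ to the left. Here $i$ is an in-bag case in the node, called the *pivot*. A split on a factor divides the node's labels into two nonempty sets. A split is *admissible* if each daughter contains at least $d_0$ in-bag events, counted with multiplicity.
3. A node with no admissible split is terminal. Otherwise select at random $p$ of the variables that have an admissible split, or all of them if there are fewer. For each, draw $r$ admissible splits independently and uniformly. Use the candidate with the largest log-rank score, breaking ties in any way.
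4. Compute the Kaplan–Meier curve of the in-bag cases in each terminal node, and average over trees.

Random split points as in Step 3 are also the basis of the extremely randomized trees of Geurts, Ernst and Wehenkel (2006). Throughout, $p\in\{1,\dots,d\}$ and $r\ge1$ are arbitrary but fixed.

To define the score, let $Y_t$ and $D_t$ be the numbers at risk and failing at time $t$ in the node, counted with multiplicity. Let $\ell_i$ indicate that case $i$ goes left, and let $e_t$ be the fraction of the risk set that goes left. The score is $|U|/\sqrt V$, where

$$U=\sum_i w_i\delta_i(\ell_i-e_{T_i}),\qquad V=\sum_t D_t\,e_t(1-e_t)\frac{Y_t-D_t}{Y_t-1}.\tag{1}$$

We use $0/0=0$. Note that $V=0$ implies $U=0$.

For a law $Q$ of $Z$, put

$$H_Q(t)=\int_{[0,t]}\frac{Q(T\in ds,\delta=1)}{Q(T\ge s)},\qquad S_Q(t)=\prod_{s\le t}\{1-dH_Q(s)\}.$$

Let $A(x)$ be the terminal node containing $x$, and let $\hat P_A$ be the bootstrap empirical law of the responses in $A$. The tree estimator is $\hat S(t|x)=S_{\hat P_{A(x)}}(t)$. The ensemble estimator $\hat S_e$ is the average of $B$ tree estimators.

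## 3 The feature space

Each variable is either continuous or a factor with at most $L$ labels. We set $L=1$ if there are no factors. The algorithm is invariant under increasing transformations, so we take the continuous variables to lie in $[0,1]$. Let $\nu$ be the product of the uniform laws on the $d$ coordinates, and let $\mu$ be the law of $X$.

Every node is a *box*, meaning a product of intervals and sets of labels. For a box $A$ with $\mu(A)>0$, let $P_A$ denote probability conditional on $X\in A$, and let $\lambda_j(A)$ be the length of the $j$-th side. We measure how far $A$ is from being a point by

$$v(A)=\sum_{j\text{ continuous}}\lambda_j(A)+\sum_{j\text{ factor}}\Big\{1-\max_l P_A(X^j=l)\Big\}.$$

The sum $\sum_A\mu(A)v(A)$ over a partition into boxes does not increase when the partition is refined.

## 4 Properties of survival forests

### 4.1 Assumptions

The learning data are $n$ independent copies of $(X,T,\delta)$, with law $P$. Here $T=\min(T^o,C)<\infty$ and $\delta=I(T^o\le C)$. The target is $S(t|x)=P(T^o>t\mid X=x)$. We assume the following.

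- **(A1)** $\mu$ has a density with respect to $\nu$.
- **(A2)** Given $X$, the times $T^o$ and $C$ are independent, and $T^o$ has no atoms in $[0,\infty)$.
- **(A3)** $q(x):=P(\delta=1\mid X=x)>0$ for $\mu$-almost every $x$.

The density may be unbounded, discontinuous, or zero on part of the space. Condition (A3) cannot simply be dropped: with a single binary factor, one of whose labels has no events, the root is never split.

Fix a horizon $\tau$ and put $\pi(x)=P(T>\tau\mid X=x)$. The error of an estimator is

$$\mathcal E(\hat S)=\int\pi(x)\sup_{t\le\tau}|\hat S(t|x)-S(t|x)|\,\mu(dx).$$

Suppose $\pi>0$ almost everywhere, which is the usual condition for identifying $S$ on $[0,\tau]$. Since the supremum is at most one, $\mathbb E\,\mathcal E(\hat S)\to0$ is then equivalent to

$$\mathbb E\int\sup_{t\le\tau}|\hat S(t|x)-S(t|x)|\,\mu(dx)\to0.\tag{2}$$

This implies that $\sup_{t\le\tau}|\int(\hat S-S)\,d\mu|\to0$ in probability, the form of consistency stated in Ishwaran and Kogalur's preprint.

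The assumptions allow models to which the log-rank test is blind. Let $T$ be uniform on $(0,1)$ and independent of $X$, and let $P(\delta=1\mid X,T)=\frac12+g(X)(T-\frac12)$ for any measurable $g$ with $|g|\le\frac12$. The hazard is $\{\frac12+g(x)(t-\frac12)\}/(1-t)$, yet the population log-rank statistic is zero for every split of every node.

### 4.2 Uniform consistency of survival trees

The first result is the basis for the next two.

**Theorem 1.** *Under (A1)–(A3), for every fixed $d_0\ge1$,*

$$\mathbb E\int v(A(x))\,\mu(dx)\to0\qquad\text{as }n\to\infty.$$

Thus the only error that remains comes from the small number of cases in a terminal node. It can be bounded even though these cases were used to choose the node.

**Theorem 2.** *There is a universal constant $c_0$ such that, under (A1)–(A3), for every fixed $d_0\ge1$ and every $\tau$,*

$$\limsup_{n\to\infty}\mathbb E\,\mathcal E(\hat S)\le c_0\sqrt{\frac{L+\log(d\,d_0)}{d_0}}.\tag{3}$$

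### 4.3 Uniform consistency of survival forests

To tune the node size we use a Brier score for the observed pair $(T,\delta)$, which needs no estimate of the censoring distribution. Define

$$\rho^2(Q,Q')=\sum_{a=0}^1\int_0^\infty\{(Q-Q')(T\le s,\delta=a)\}^2e^{-s}\,ds,$$

and write $[z]$ for the point mass at $z$. The out-of-bag error of a tree is the mean of $\rho^2(\hat P_{A(X_i)},[Z_i])$ over the cases with $w_i=0$, or zero if there are none. Grow a forest for each $d_0\in\{1,2,4,\dots\}$ with $d_0\le n$. The *tuned forest* is one whose trees have the smallest average out-of-bag error.

**Theorem 3.** *Assume (A1)–(A3), and let $B=B_n\ge1$ be arbitrary.*

*(a) For fixed $d_0$, the bound (3) holds for $\hat S_e$.*

*(b) There is a sequence $k_n\to\infty$, depending on $P,\tau,p,r$, such that $\mathbb E\,\mathcal E(\hat S_e)\to0$ whenever $d_0=d_0(n)\to\infty$ and $d_0(n)\le k_n$.*

*(c) The tuned forest satisfies $\mathbb E\,\mathcal E(\hat S_e)\to0$ for every $\tau$. In particular, it satisfies (2) whenever $\pi>0$ almost everywhere.*

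The procedure in (c) uses no knowledge of $P$ or $\tau$.

### 4.4 Factors with unlimited numbers of labels

If there are no continuous variables, the node size need not grow and the splitting rule is irrelevant.

**Theorem 4.** *Let every variable be a factor with finitely or countably many labels, and assume (A2) and (A3). Grow each bootstrap tree by any rule that makes admissible splits until none remains. Then, for all $n,d,d_0,B$ and a universal constant $c_0$,*

$$\mathbb E\,\mathcal E(\hat S_e)\le c_0\sum_{x:\,\mu\{x\}>0}\min\Big\{\mu\{x\},\ \sqrt{\frac{\mu\{x\}}n}+\frac{d_0}{n\,q(x)}\Big\}.$$

For fixed $P$ and $d_0=o(n)$, the bound tends to zero by dominated convergence. If there are $J$ feature values and $q\ge q_0>0$, it is at most $c_0\{\sqrt{J/n}+d_0J/(nq_0)\}$. The feature space may therefore grow with $n$ as long as $d_0J=o(n)$. Fixed $J$ and $d_0$ is the setting of Ishwaran and Kogalur (2010).

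## 5 Remarks

1. The right side of (3) cannot be replaced by zero. If there is a continuous variable, a terminal node has fewer than $2d_0$ distinct event times. Hence $\hat S_e(\cdot|x)$ takes at most $2Bd_0$ values, and its uniform error is at least $\{1-S(\tau|x)\}/(4Bd_0)$. In regression with one covariate, a fixed node size gives inconsistency however large $B$ is (Chetverikov, Shaikh and Wilhelm, 2026).

2. When $p=1$, the proofs of Theorems 1–3 apply to any rule for choosing among the candidates. When $p\ge2$, an arbitrary rule could ignore one variable for as long as another can be split. Lemmas 5 and 6 are the two properties of the log-rank statistic that rule this out.

3. The proofs of Theorems 1 and 2 use the bootstrap only through condition (6) below. They also cover subsampling without replacement, with any diverging sample size, and trees grown on the full data.

4. Theorems 1–3 give no rate in $n$, and we do not claim that one deterministic sequence of node sizes works for every $P$. They do not cover exhaustive search over split points, or feature laws that violate (A1).

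## 6 Proofs

### 6.1 Partitions

Write $P_x$ for the law of $Z$ given $X=x$. We also use $P_A$ for the law of $Z$ given $X\in A$. For a signed measure $Q$ on the values of $Z$, let

$$\|Q\|=\sup_t\max\{|Q(T\ge t)|,\ |Q(T\le t,\delta=1)|\}.$$

This norm dominates the absolute value of the total mass. So for probability laws $Q,Q'$ and numbers $a,a'\ge0$,

$$a\|Q'-Q\|\le2\|a'Q'-aQ\|.\tag{4}$$

For a fixed set $A$ and fixed weights, symmetrization and Doob's inequality, with the cases ordered by $T_i$, give

$$\mathbb E\Big\|\sum_iw_i([X_i,Z_i]-P)(A\times\cdot)\Big\|\le8\Big\{\mu(A)\sum_iw_i^2\Big\}^{1/2}.\tag{5}$$

Let $N$ be the number of distinct in-bag cases. In probability, $N/n\to1-e^{-1}$ and $n^{-1}\sum w_i^3\to5$. It therefore suffices to prove Theorems 1 and 2 for $N\to\infty$ independent cases with deterministic integer weights satisfying

$$w_i\ge1,\qquad\sum_{i=1}^Nw_i^3\le9N.\tag{6}$$

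We work in this setting until the proof of Theorem 3. Let $\hat P$ be the weighted empirical law. The *size* $m(A)$ of a box is its number of distinct cases, and $\mu_N(A)=m(A)/N$. Almost surely, distinct cases have distinct event times and distinct values of each continuous variable.

A *sample tree* is any tree made of splits as in Step 2, admissible or not. Put $\Gamma=d2^L$. With at most $s$ splits, there are at most $(4\Gamma)^s$ choices of shape, splitting variables and label subsets.

**Lemma 1.** *For $1\le s\le N$ and a universal constant $c_1$,*

$$\mathbb E\max_\Pi\sum_{A\in\Pi}\|(\hat P-P)(A\times\cdot)\|\le c_1\Big\{\frac sN\log\frac{8e\Gamma N}s\Big\}^{1/2},$$

*where $\Pi$ ranges over the partitions given by sample trees with at most $s$ splits.*

*Proof.* Describe a tree by its shape, variables, label subsets, and the unordered multiset of its pivots. This description and the features of the pivots determine the partition. Indeed, suppose the root cuts variable $j$ and the left subtree has $h$ cuts. Then the root's pivot has the $(h+1)$-st smallest $j$-th coordinate in the multiset. Remove one copy of it, send the other pivots down the split, and repeat. At a factor split, simply send the pivots down.

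There are at most $(4\Gamma)^s\binom{N+s}s\le(8e\Gamma N/s)^s$ descriptions. Fix one and condition on the data of its pivots, using the trivial partition if the decoding fails. By (6), the pivots contribute at most $6\sqrt{s/N}$ to the sum. By (5) and Cauchy–Schwarz, the contribution of the other cases has mean $O(\sqrt{s/N})$.

Changing case $i$ changes that contribution by at most $2w_i/N$. By the bounded differences inequality, it exceeds its mean by $u$ with probability at most $e^{-Nu^2/18}$. A union bound over descriptions finishes the proof. □

For the rest of this subsection, assume that there is a continuous variable. A cut is *balanced* if each daughter has at least a quarter of the size of the node. A node of size $m\ge2$ has at least $m/4$ balanced cuts on each continuous variable. Call the node *regular* if all its balanced cuts are admissible.

For an integer $M\ge2$, the *upper tree* is obtained by stopping each branch at the first node that is irregular or has size at most $M$. Let $s_M$ be its number of splits and $\Pi_M$ its partition. The partition becomes coarser as $M$ increases. Call a random quantity *negligible* if its expected absolute value tends to zero when we take $\limsup_{N\to\infty}$ and then let $M\to\infty$.

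**Lemma 2.** *We have $\mathbb Es_M\le K_0N/M$, where $K_0=4^{rd+1}(dL+1)$. The sum $\sum_{A\in\Pi_M}|\mu_N(A)-\mu(A)|$ is negligible, and so is the $\mu_N$-mass of the cells of $\Pi_M$ of size greater than $M$.*

*Proof.* At a regular node, all candidate cuts are balanced with probability at least $4^{-rd}$. In that case the split is either on a factor or leaves each daughter at most $3/4$ of the size. A path has at most $dL$ factor splits.

Hence the path of a given case contains, in expectation, at most $4^{rd}(dL+1)$ internal nodes of the upper tree with size in $((4/3)^kM,(4/3)^{k+1}M]$. Now $s_M=\sum_i\sum_{A\ni X_i}1/m(A)$, where the inner sum is over internal nodes. Summing over $k\ge0$ gives the first claim. The second follows from Lemma 1 with unit weights.

Every cell of size greater than $M$ is irregular. Split each at an inadmissible balanced cut, choose a daughter with fewer than $d_0$ events, and let $G$ be the union of these daughters. At most $d_0(s_M+1)$ of the cases in $G$ are events. Lemma 1 for the refined tree shows that $\int_Gq\,d\mu$ is negligible. By (A3) so is $\mu(G)$, and by Lemma 1 again so is $\mu_N(G)$. The mass in question is at most $4\mu_N(G)$. □

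The *pattern* of a sample is the collection of variables $\delta_i$ and $\delta_iI(T_k\ge T_i)$. Given the weights and the division into daughters, it determines $U$.

A continuous variable $j$ is *$(M,\kappa)$-neutral* in a box $A$ if the following holds for every $m\le M$. For $m$ independent cases from $P_A$, the joint law of their pattern and their ordering by $X^j$ is within total variation distance $\kappa$ of the product of its two marginals. The ordering is marginally uniform.

**Lemma 3.** *Given $M$ and $\kappa,\eta>0$, there is $\beta>0$ with the following property. In any finite partition into boxes, the boxes having a side shorter than $\beta$ whose variable is not $(M,\kappa)$-neutral have total $\mu$-mass at most $\eta$.*

*Proof.* Let $\epsilon>0$. By (A2) and dominated convergence, we can divide the time axis into finitely many intervals $I$ so that $\int\max_IP_x(T\in I,\delta=1)\,\mu(dx)\le\epsilon^2$. Let $\tilde Z$ record $\delta$ and the interval containing $T$.

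By (A1), $(X,\tilde Z)$ has a density. Approximate it within $\epsilon^2$ in $L^1$ by the density of a law $\tilde P$ which, for each value of the factors and of $\tilde Z$, is constant on the cells of a finite product grid.

For any partition, $\sum_A\mu(A)\,\mathrm{TV}(P_A,\tilde P_A)\le\epsilon^2$, where both are taken as laws of $(X,\tilde Z)$ and the distance is one if $\tilde P(A)=0$. By Markov's inequality, outside boxes of total mass $2\epsilon$,

$$\mathrm{TV}(P_A,\tilde P_A)\le\epsilon,\qquad\max_IP_A(T\in I,\delta=1)\le\epsilon.$$

A box having a side shorter than $\beta$ that contains a grid point lies within $\beta$ of a grid hyperplane. For small $\beta$, such boxes have total mass at most $\epsilon$.

Consider a remaining box with $\lambda_j(A)<\beta$. Under $\tilde P_A$, the variable $X^j$ is independent of $\tilde Z$. Under $P_A$, the pattern of $m\le M$ cases can be read from their $\tilde Z$ values unless an event shares its interval with another case. This has probability at most $M^2\epsilon$. The joint law of ordering and pattern is thus within $2M^2\epsilon$ of a product law with uniform first marginal. So $j$ is $(M,4M^2\epsilon)$-neutral. Now take $\epsilon$ small. □

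### 6.2 The log-rank statistic

Regard $U$ as a function of a finite multiset $\omega$ of triples $z=(\ell,t,\delta)$, and put $\Delta_zU(\omega)=U(\omega+z)-U(\omega)$. Unless indicated otherwise, $D_s$, $Y_s$ and $e_s$ refer to $\omega$.

**Lemma 4.** *For $z=(\ell,t,\delta)$ and $z'=(\ell',t',\delta')$,*

$$\Delta_zU(\omega)=\delta\{\ell-e_t(\omega+z)\}-\sum_{s\le t}D_s\frac{\ell-e_s}{Y_s+1},\tag{7}$$

$$|\Delta_zU(\omega)|\le2+\log(1+|\omega|),\qquad|\Delta_{z'}\Delta_zU(\omega)|\le\frac6{1+Y_{t\wedge t'}}.\tag{8}$$

*Moreover, for nonempty $\omega$,*

$$\Big|\sum_{z\in\omega}\{U(\omega)-U(\omega-z)\}-U(\omega)\Big|\le2+2\log|\omega|.\tag{9}$$

*Proof.* Adding $z$ changes $e_s$ by $(\ell-e_s)/(Y_s+1)$ for $s\le t$, which gives (7). The intervals $(Y_s-D_s,Y_s]$ are disjoint, so $\sum_sD_s/Y_s\le\sum_{k\le|\omega|}1/k$. This gives the first bound in (8).

Let $u=t\wedge t'$. Adding $z'$ changes the first term of (7) by at most $1/(Y_u+1)$, and adds at most one new summand, which obeys the same bound. It changes the old summand at each $s\le u$ by at most $2D_s/(Y_s+1)^2$. Also $\sum_{s\le u}D_s/(Y_s+1)^2\le2/(Y_u+1)$, because the intervals with $s<u$ lie above $Y_u$. This gives the second bound.

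For (9), apply (7) to $\omega-z$ and sum over $z$. The first terms add up to $U(\omega)$. In the second terms, an event $z_0=(\ell_0,s,1)$ with $Y_s\ge2$ contributes

$$\sum_{z\text{ in }\omega-z_0,\ \text{at risk at }s}\frac{\ell-e_s}{Y_s-1}=-\frac{\ell_0-e_s}{Y_s-1}.$$

This is at most $2/Y_s$ in absolute value. An event with $Y_s=1$ contributes nothing. □

The next lemma says that the statistic is rarely close to zero, whatever the laws of the two groups.

**Lemma 5.** *Let $\zeta_i=(\ell_i,T_i,\delta_i)$, $i\le m$, be i.i.d. Suppose that $\mathbb P(T_i=t,\delta_i=1)=0$ for all $t$, and that $\mathbb P(\ell_i=l,\delta_i=1)\ge\gamma>0$ for $l=0,1$. Let the weights be positive integers with $\sum w_i^3\le Km$. Then for each $\epsilon>0$,*

$$\mathbb P(|U|\le\epsilon\sqrt m)\le K_1\epsilon+o(1)\qquad\text{as }m\to\infty.$$

*Here $K_1$ depends only on $\gamma,K$, and the $o(1)$ term is uniform over such laws and weights.*

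*Proof.* Put $W=\sum w_i\in[m,Km]$, and note that $\max w_i\le(Km)^{1/3}$. Let $U^{-i}$ be the statistic with all copies of case $i$ removed, and define

$$h_i(z)=\mathbb E(U-U^{-i}\mid\zeta_i=z),\qquad b_i=\mathbb Eh_i(\zeta_i).$$

By (8), $|h_i|=O(w_i\log m)$. The Hoeffding decomposition is

$$U=\mathbb EU+\sum_i\{h_i(\zeta_i)-b_i\}+\mathcal R,$$

where $\mathcal R$ collects the components of order at least two.

We first bound $\mathcal R$. The sum of the components involving both $i$ and $k$ is an orthogonal projection of $U-U^{-i}-U^{-k}+U^{-i,-k}$. By (8), this difference is at most $6w_iw_k/(1+R_{ik})$ in absolute value, where $R_{ik}$ counts the other cases with time at least $T_i\wedge T_k$. Exchangeability gives

$$\mathbb P(R_{ik}\le a)\le\frac{(a+1)(a+2)}{m(m-1)},$$

so $\mathbb E(1+R_{ik})^{-2}=O(m^{-2}\log m)$. Summing over pairs yields $\mathbb E\mathcal R^2=O(\log m)$.

Next let $R_i$ count the other cases with time at least $T_i$. By (8), $U-U^{-i}$ equals $w_i$ times the change due to a single copy of case $i$, up to an error of at most $6w_i^2/(1+R_i)$. Since $\mathbb E(1+R_i)^{-1}=O(m^{-1}\log m)$, (9) gives

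$$\sum_ib_i=\mathbb EU+O(\log m).\tag{10}$$

Choose $t_1$ with $\mathbb P(T_i\le t_1,\delta_i=1)=\gamma^2/16$. Exchanging the two groups changes the sign of $U$. We may therefore assume that the set $F=\{\ell=1,\ t\le t_1,\ \delta=1\}$ has probability at least $\gamma^2/32$.

Given $\zeta_i=z\in F$, Chebyshev's inequality shows that, except with probability $O(1/m)$:

- the cases with $\ell=0$ and time beyond $t_1$ have weight at least $\gamma W/2$;
- the events up to $t_1$, including case $i$, have weight at most $\gamma^2W/8$.

By (7), each copy of $z$ then increases $U$ by at least $\gamma/2-\gamma/4$. Using (8) on the exceptional event, we get $h_i\ge\gamma/5$ on $F$ for large $m$. Consequently

$$\operatorname{Var}h_i(\zeta_i)\ge\frac{\gamma^2}{32}\Big(\frac\gamma5-b_i\Big)_+^2.$$

If $\mathbb EU\le\gamma m/10$, then (10) and Cauchy–Schwarz show that these variances sum to at least a positive multiple of $m$. The summands $h_i(\zeta_i)-b_i$ are independent and uniformly $o(\sqrt m)$, and $\mathcal R=o_p(\sqrt m)$. The Berry–Esseen inequality gives the claim.

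If $\mathbb EU>\gamma m/10$, the claim follows from Chebyshev's inequality, because $\operatorname{Var}U=O(m\log^2m)$. □

In contrast, a variable that is pure noise has many cuts whose statistic is close to zero. Call the later half of the events in a sample (rounding up) *late*, and the others *early*.

**Lemma 6.** *Given $\gamma,K,\kappa>0$, there is $a>0$ such that, for every $\epsilon>0$, the following holds for some $c>0$ and all large $m$. Fix $m$ cases with positive integer weights satisfying $\sum w_i^3\le Km$. Suppose at least $\gamma m$ of them are events, all at distinct times. Order the cases uniformly at random. Then with probability at least $1-\kappa$ there are at least $cm$ values of $k$ for which sending the first $k$ cases left gives $|U|\le\epsilon\sqrt m$ and leaves at least $am$ late events on each side.*

*Proof.* Let $W=\sum w_i$, $\hat H(t)=\sum_{s\le t}D_s/Y_s$ and $\xi_i=\delta_i-\hat H(T_i)$. Then $U=\sum_i\ell_iw_i\xi_i$ and $\sum_iw_i\xi_i=0$. Put $\sigma^2=\sum w_i^2\xi_i^2$.

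We have $|\xi_i|\le1+\log(W/Y_{T_i})$, and hence $\sum w_i\xi_i^4\le W\int_0^1(1-\log u)^4du$. By Cauchy–Schwarz,

$$\sigma^2\le\Big(\sum w_i^3\Big)^{1/2}\Big(\sum w_i\xi_i^4\Big)^{1/2}=O(m).$$

The values $\xi_i$ of distinct events differ by at least $1/(Km)$, so at most $\gamma m/4+1$ of them satisfy $|\xi_i|\le\gamma/(8K)$. Thus $\sigma^2$ is of exact order $m$, and $\max|w_i\xi_i|/\sigma\to0$.

We use the invariance principle for sampling without replacement (Billingsley, 1968, Theorem 24.1). It states that if the rows of a numerical array have sum zero, sum of squares one, and largest absolute entry tending to zero, then the partial sum process of a uniformly permuted row converges weakly to a Brownian bridge. It applies to $w_i\xi_i/\sigma$ along every sequence of samples satisfying our conditions.

A Brownian bridge almost surely has a zero in $(0,1)$. Choose $\alpha>0$ so that it has one in $(\alpha,1-\alpha)$ with probability greater than $1-\kappa/2$. For any $\epsilon'>0$, continuity gives $c>0$ such that, with probability greater than $1-\kappa/2$, the bridge spends time more than $c$ in $(-\epsilon',\epsilon')$ during $(\alpha,1-\alpha)$. This is an open condition in the uniform norm.

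Take $\epsilon'$ so that $\epsilon'\sigma\le\epsilon\sqrt m$. By weak convergence, with probability at least $1-\kappa/2$ for large $m$, there are at least $cm$ values $\lfloor\alpha m\rfloor\le k\le(1-\alpha)m$ with $|U|\le\epsilon\sqrt m$. Finally, with probability tending to one, the first and the last $\lfloor\alpha m\rfloor$ positions each contain at least $\alpha\gamma m/4$ late events. Set $a=\alpha\gamma/4$. □

### 6.3 Shrinkage of the nodes

*Proof of Theorem 1.* Suppose first that all variables are factors. We argue as in Ishwaran and Kogalur (2010). With probability tending to one, each point of positive mass has at least $d_0$ events. Two such points can be separated by an admissible split, so they do not share a terminal node. Then $v(A(x))=0$ almost everywhere.

Now let there be a continuous variable, and suppose the theorem fails. Then along a subsequence the expectation is at least $2d\theta$, for some $0<\theta\le\min(1/3,1/L)$. The terminal nodes refine $\Pi_M$, and $v\le d$. So for every $M$, the cells of $\Pi_M$ with $v(A)\ge d\theta$ have expected $\mu$-mass at least $\theta$. Put $\eta=\theta/10$.

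**Step 1: typical cells.** Pass to a further subsequence along which

$$\Phi(b,M)=\lim_N\mathbb E\sum_{A\in\Pi_M}\mu(A)\,\#\{j:\lambda_j(A)\ge b\}$$

exists for all rational $b>0$ and all $M$. This function is bounded by $d$, nonincreasing in $b$ and nondecreasing in $M$. Choose $b\le\theta$ and $M_0$ with $\Phi(b,M_0)>\sup\Phi-\eta$. Then

$$\Phi(\beta,M)-\Phi(b,M)<\eta\qquad\text{for all }M\ge M_0\text{ and rational }\beta\in(0,b).\tag{11}$$

Call a continuous variable *wide* in $A$ if $\lambda_j(A)\ge b$, and *narrow* otherwise. Put $K=(2K_0+9)/\eta$, and choose $\kappa>0$ so that

$$(32r\Gamma)^K(3d\kappa)^\eta<1.\tag{12}$$

A cell $A\in\Pi_M$ with $\mu(A)>0$ is *typical* if it has the following properties, where $\gamma>0$ is chosen below.

- **(T1)** $M/K\le m(A)\le M$, the cell contains at most $K$ pivots of the upper tree, and $\sum_{X_i\in A}w_i^3\le Km(A)$.
- **(T2)** $P_A(X\in F,\delta=1)\ge\gamma$ whenever $P_A(X\in F)\ge\theta$.
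- **(T3)** For each wide $j$, the $P_A$-probability that $X^j$ is within $\gamma$ of an end of its side is less than $1/3$.
- **(T4)** Each narrow variable is $(M,\kappa)$-neutral.
- **(T5)** $v(A)\ge d\theta$.

We bound the mass of the cells failing each of the first four properties.

For (T1), the cells of size less than $M/K$ have $\mu_N$-mass at most $(s_M+1)M/(KN)$. The same bound holds for the cells of size at most $M$ with more than $K$ pivots. By (6), those violating the weight condition have mass at most $9/K$. By Lemma 2, (T1) fails on expected $\mu_N$-mass at most $\eta$, up to a negligible term.

For (T2), let $G=\{q<2\gamma/\theta\}$. The property holds if $P_A(X\in G)\le\theta/2$. The other cells have $\mu$-mass at most $2\mu(G)/\theta$, which is at most $\eta$ for small $\gamma$, by (A3).

For (T3), fix $j$. The end strips of all the cells in which $j$ is wide have total $\nu$-measure at most $2\gamma/b$. For small $\gamma$, (A1) makes their $\mu$-measure at most $\eta/(3d)$. So (T3) fails on $\mu$-mass at most $\eta$. Fix a $\gamma$ meeting both requirements. It does not depend on $M$.

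For (T4), take a rational $\beta=\beta(M)<b$ from Lemma 3. That lemma covers the sides shorter than $\beta$, and (11) covers those with length in $[\beta,b)$. For large $N$, (T4) fails on expected $\mu$-mass at most $2\eta$.

By Lemma 2, replacing $\mu$ by $\mu_N$ has a negligible effect. Thus for every large $M$, and then all large $N$,

$$\mathbb E\sum_{A\text{ typical}}\mu_N(A)\ge\theta-6\eta.\tag{13}$$

**Step 2: a typical cell filled with independent cases.** Call a split *useful* if it is on a factor, or is a cut at distance at least $\gamma$ from both ends of the side. Call a node *good* if, given its cases, Step 3 of the algorithm makes a useful split with probability at least $c_*$. The constant $c_*>0$ is specified below and does not depend on $M$.

Take a box of size $m$ satisfying (T1)–(T5). Give its pivots arbitrary values in the box, and let its other cases, called *free*, be independent with law $P_A$. We claim that for large $M$,

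$$\mathbb P(\text{the node is not good})\le3d\kappa.\tag{14}$$

In this step, $o(1)$ terms are uniform as $M\to\infty$. By (8), deleting at most $K+1$ cases changes $U$ by $O(m^{1/3}\log m)=o(\sqrt m)$, for every split. Call a split *strong* if it is admissible and $|U|>\epsilon\sqrt m$. Since $V\le Km$, a strong split has score greater than $\epsilon/\sqrt K$.

*Wide variables.* Call a cut on a wide variable *central* if its pivot is a free case and its left daughter has $P_A$-probability in $[1/3,2/3]$. Central cuts are useful by (T3). Each free case gives a central cut with probability $1/3$, independently.

Condition on one such case. By (T2), Lemma 5 applies to the other free cases, with $2K$ in place of $K$. Both daughters also contain at least $d_0$ events with probability $1-o(1)$. So the cut fails to be strong with probability $O(\epsilon)+o(1)$. By Markov's inequality, the probability that more than $m/24$ central cuts are not strong is also $O(\epsilon)+o(1)$. For small $\epsilon$, there are therefore at least $m/4$ strong central cuts, except with probability $\kappa+o(1)$.

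*A witness.* By (T5), some variable contributes at least $\theta$ to $v(A)$. Fix one and call it the witness. If it is continuous, it is wide. If it is a factor, consider the split separating its most probable label from the rest. Both sides have $P_A$-probability at least $\theta$. By (T2) and Lemma 5, this split is strong except with probability $\kappa+o(1)$, for small $\epsilon$. Fix $\epsilon=\epsilon(\gamma,K,\kappa)$ meeting both requirements.

*Narrow variables.* By (T2), with probability $1-o(1)$ at least a fraction $\gamma/2$ of the free cases are events. If their ordering were independent of their pattern, Lemma 6 would apply conditionally on the pattern. Its conclusion depends only on the ordering and the pattern, so by (T4) it holds at an additional cost $\kappa$ in probability.

Thus there is $a>0$ such that for each $\epsilon'>0$ there is $c>0$ with the following property. Except with probability $2\kappa+o(1)$, at least $cm$ cuts have $|U|\le\epsilon'\sqrt m$ and leave at least $am$ late free events on each side. Here $U$ includes the pivots, whose effect is $o(\sqrt m)$.

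These cuts are admissible for large $M$. At the time of each early free event, all the late free events are at risk and do not fail. Each of $e_t$, $1-e_t$ and $(Y_t-D_t)/(Y_t-1)$ is then at least $a/K$. There are at least $\gamma m/5$ such times, so $V\ge(a/K)^3\gamma m/5$. Choose $\epsilon'$ so small that these cuts have score less than $\epsilon/\sqrt K$, and call them *weak*.

For large $M$, all these conclusions hold together with probability at least $1-3d\kappa$. Suppose they do. The witness has an admissible split, so it is selected with probability at least $1/d$. Given the selected variables, consider the event that

- every candidate on a wide variable is strong and central;
- every candidate on a narrow variable is weak;
- if the witness is a factor, its strong split is drawn.

This event has probability at least $2^{-L}\min(c,1/4)^{rd}$. On it some candidate is strong, so no weak cut wins. The winner is then a central cut or a factor split, and is useful. This proves (14) with $c_*=\min(c,1/4)^{rd}/\Gamma$.

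**Step 3: the cells chosen by the algorithm.** A *code* $\mathfrak t$ specifies a tree shape, its splitting variables, its label subsets, and the index of the pivot of each cut. Given the data, it defines a tree of boxes. Define $\psi(\mathfrak t)=\prod1/m(A)$, the product being over the nodes split by a cut, if each pivot lies in the node it cuts. Otherwise put $\psi(\mathfrak t)=0$.

Let $s=\lfloor KN/M\rfloor$, and consider only codes with at most $s$ splits. For a fixed shape, variables and label subsets, the sum of $\psi$ over the pivots is at most one, since a node $A$ offers $m(A)$ pivots. Hence, for every data set,

$$\sum_{\mathfrak t}\psi(\mathfrak t)\le(4\Gamma)^s.\tag{15}$$

An internal node $A$ of the upper tree is regular, so it has at least $m(A)/4$ admissible cuts on each continuous variable. A given cut is therefore a candidate with probability at most $4r/m(A)$. Only candidates can be chosen, so

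$$\mathbb P(\text{the upper tree has code }\mathfrak t\mid\text{data})\le(4r)^s\psi(\mathfrak t).\tag{16}$$

For a fixed code, let $\mathcal G_{\mathfrak t}$ be generated by the data of its pivots and by the cell of $\mathfrak t$ in which each other case lies. It determines $\psi(\mathfrak t)$, and also which cells of $\mathfrak t$ satisfy (T1)–(T5). Given $\mathcal G_{\mathfrak t}$, the other cases are independent, and those in a cell $A$ have law $P_A$. So (14) applies independently to the typical cells.

Let $\mathcal B_{\mathfrak t}$ be the event that at least $\eta N/M$ typical cells of $\mathfrak t$ are not good. Then

$$\mathbb P(\mathcal B_{\mathfrak t}\mid\mathcal G_{\mathfrak t})\le2^{s+1}(3d\kappa)^{\eta N/M}.$$

By (15) and (16), the probability that $s_M\le s$ and that this event occurs for the code of the upper tree is at most

$$(4r)^s\sum_{\mathfrak t}\mathbb E\{\psi(\mathfrak t)\,\mathbb P(\mathcal B_{\mathfrak t}\mid\mathcal G_{\mathfrak t})\}\le2\{(32r\Gamma)^K(3d\kappa)^\eta\}^{N/M}.$$

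This tends to zero as $N\to\infty$, by (12). Also $\mathbb P(s_M>s)\le K_0/K\le\eta$, and fewer than $\eta N/M$ typical cells have $\mu_N$-mass at most $\eta$. With (13), we obtain for every large $M$, and then all large $N$,

$$\mathbb E\sum_{A\text{ typical and good}}\mu_N(A)\ge\theta-9\eta=\eta.\tag{17}$$

**Step 4: too many useful splits.** Given the data and the upper tree, the candidates at its cells have not yet been drawn. By (17), the nodes of the full tree that have size in $[M/K,M]$ and are split usefully have expected total $\mu_N$-mass at least $c_*\eta$.

Take large $M_1,\dots,M_J$ with $M_{l+1}>KM_l$, so that these ranges of sizes are disjoint. For large $N$, the path of a uniformly chosen case then has at least $Jc_*\eta$ useful splits in expectation. But a path has at most $dL$ factor splits and at most $d/\gamma$ useful cuts. Since $c_*$, $\eta$ and $\gamma$ do not depend on $J$, this is impossible for large $J$. □

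### 6.4 Survival curves

**Lemma 7.** *Let $Q$ be a law with $Q(T=t,\delta=1)=0$ for all $t$, and with $Q(T>\tau)>0$.*

*(a) For every finitely supported law $\hat Q$,*

$$Q(T>\tau)\sup_{t\le\tau}|S_{\hat Q}(t)-S_Q(t)|\le4\|\hat Q-Q\|.$$

*(b) If $\rho(Q_k,Q)\to0$, then $\sup_{t\le\tau}|S_{Q_k}(t)-S_Q(t)|\to0$.*

*Proof.* Write $y(t)=Q(T\ge t)$ and $F(t)=Q(T\le t,\delta=1)$, with hats or subscripts for the other laws.

(a) Let $\Delta=\|\hat Q-Q\|$ and $t\le\tau$. If $\hat y(t)>0$, the Duhamel equation (Gill and Johansen, 1990) reads

$$S_{\hat Q}(t)-S_Q(t)=-S_Q(t)\int_{[0,t]}g\,\{d(\hat F-F)-(\hat y-y)\,dH_Q\},\qquad g(s)=\frac{S_{\hat Q}(s-)}{\hat y(s)S_Q(s)}.$$

The ratio $S_{\hat Q}(s-)/\hat y(s)$ is nondecreasing, so $g$ is too, and $S_Q(t)g(t)\le1/\hat y(t)$. The first part of the integral thus contributes at most $2\Delta/\hat y(t)$. The second contributes at most $\Delta/\hat y(t)$, because $S_Q(t)\int_0^tdH_Q/S_Q=1-S_Q(t)$.

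So $\hat y(t)|S_{\hat Q}(t)-S_Q(t)|\le3\Delta$, which is also true when $\hat y(t)=0$. Now use $y(t)\le\hat y(t)+\Delta$.

(b) The functions compared by $\rho$ are monotone, so $Q_k\to Q$ weakly. Hence $\liminf y_k(\tau)>0$. Also $y_k(s_k)\to y(s)$ whenever $s_k\to s$ and $s>0$ is a continuity point of $y$, which covers $F$-almost every $s$. By the extended continuous mapping theorem, $H_{Q_k}(t)\to H_Q(t)$ for $t\le\tau$.

The limit is continuous, so the convergence is uniform and the largest jump of $H_{Q_k}$ on $[0,\tau]$ tends to zero. Thus $S_{Q_k}=\exp\{-H_{Q_k}+o(1)\}\to S_Q$ uniformly. □

By (A2), $S_{P_x}=S(\cdot|x)$ on $[0,\tau]$ whenever $\pi(x)>0$.

*Proof of Theorem 2.* Let $X$ be independent of the tree. For bounded measurable $g$, let $g_A$ be its $\mu$-average on $A$. We claim that $\mathbb E|g(X)-g_{A(X)}|\to0$.

If $g$ is Lipschitz, with the discrete metric on factors, this expectation is at most a constant times $\mathbb Ev(A(X))$, and Theorem 1 applies. The general case follows because Lipschitz functions are dense in $L^1(\mu)$ and averaging is a contraction. Taking $g(x)=P_x(T\le s,\delta=a)$ and integrating over $s$ gives

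$$\mathbb E\rho^2(P_{A(X)},P_X)\to0.\tag{18}$$

Apply Lemma 7(b) along almost surely convergent subsequences. It follows that

$$\mathbb E\Big\{\pi(X)\sup_{t\le\tau}|S_{P_{A(X)}}(t)-S(t|X)|\Big\}\to0.$$

Next, $\int_A\pi\,d\mu=\mu(A)P_A(T>\tau)$. So Lemma 7(a) gives

$$\int\pi(x)\sup_{t\le\tau}|\hat S(t|x)-S_{P_{A(x)}}(t)|\,\mu(dx)\le4\sum_A\mu(A)\|\hat P_A-P_A\|,$$

where the sum is over terminal nodes. By (6), the tree has at most $\min(N,9N/d_0)$ splits. Inequality (4) and Lemma 1 now yield, for a universal constant $c_2$,

$$\limsup\mathbb E\sum_A\mu(A)\|\hat P_A-P_A\|\le c_2\sqrt{\frac{L+\log(d\,d_0)}{d_0}}.\tag{19}$$

The triangle inequality gives (3). □

*Proof of Theorem 3.* The error $\mathcal E$ is convex and the trees are identically distributed. This proves (a).

For (b), choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$ and all $d_0\le k$, the expected error of a tree exceeds the right side of (3) by at most $1/k$. Take $k_n=\max\{k:n_k\le n\}$.

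For (c), let $\hat P_{b,k,x}$ be the empirical law in the terminal node of $x$, in tree $b$ of the forest with node size $k$. Put

$$G(k)=\frac1B\sum_{b=1}^B\int\rho^2(\hat P_{b,k,x},P_x)\,\mu(dx).$$

We have $\rho^2(Q,Q')\le5\|Q-Q'\|$. So (18) and (19) give $\lim_k\limsup_n\mathbb EG(k)=0$.

Since $\rho$ is a Hilbert space distance,

$$\int\rho^2(Q,[z])\,P_x(dz)=\rho^2(Q,P_x)+\int\rho^2(P_x,[z])\,P_x(dz).$$

Let $\sigma_0^2$ be the $\mu$-integral of the last term. Given the weights, in-bag data and random draws of one tree, its out-of-bag cases are independent with law $P$. There are at least $n/4$ of them except with probability $O(1/n)$, and the loss is bounded by two. The average out-of-bag error $\mathrm{Err}(k)$ therefore satisfies

$$\mathbb E|\mathrm{Err}(k)-\sigma_0^2-G(k)|=O(n^{-1/2}),$$

uniformly in $k$ and $B$. There are $O(\log n)$ node sizes to choose from. So the selected size $\hat k$ satisfies $\mathbb EG(\hat k)\le\mathbb EG(k)+o(1)$ for each fixed power of two $k$, and hence $\mathbb EG(\hat k)\to0$.

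For a uniformly chosen tree $b$ and an independent $X$, it follows that $\rho(\hat P_{b,\hat k,X},P_X)\to0$ in probability. By Lemma 7(b) and bounded convergence, the expected error of this tree tends to zero. Convexity gives the same for the forest. □

*Proof of Theorem 4.* It suffices to treat one tree. Write $\mu_x=\mu\{x\}$, let $\hat\mu$ be the feature marginal of the bootstrap law $\hat P$, and put $\epsilon_x=\|(\hat P-P)(\{x\}\times\cdot)\|$. Since $\mathbb E\sum w_i^2\le2n$, inequality (5) and the trivial bound give

$$\mathbb E\epsilon_x\le\min\{2\mu_x,\ 12\sqrt{\mu_x/n}\}.$$

Call $x$ *heavy* if it has at least $d_0$ in-bag events, and let $\Lambda$ be the set of the other points. A terminal node contains at most one heavy point, since two could be separated by an admissible split. For heavy $x$, (4) gives

$$\mu_x\|\hat P_{A(x)}-P_x\|\le2\epsilon_x+2\hat\mu(A(x)\setminus\{x\}).$$

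The sets $A(x)\setminus\{x\}$ are disjoint subsets of $\Lambda$, and $\hat\mu(\Lambda)\le\mu(\Lambda)+\sum_x\epsilon_x$. Using Lemma 7(a) at the heavy points and the bound one elsewhere, we get

$$\mathcal E(\hat S)\le16\sum_x\epsilon_x+9\mu(\Lambda).$$

The number of in-bag events at $x$ has mean $n_x=n\mu_xq(x)$ and variance at most $2n_x$. So $\mathbb P(x\in\Lambda)\le8d_0/n_x$, by Chebyshev's inequality if $n_x\ge2d_0$ and trivially otherwise. Therefore

$$\mathbb E\mu(\Lambda)\le\sum_x\min\Big\{\mu_x,\ \frac{8d_0}{nq(x)}\Big\},$$

which completes the proof. □
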